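# The Price of Removing the Integral Oracle in Concave Utility Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Concave utility reinforcement learning (CURL) maximizes a concave function of the occupancy measure. Lin, Magd and Vaswani (2026) gave efficient algorithms for CURL in bilinear MDPs that avoid the integral oracle, which computes sums over the state space. Their bounds grow polynomially with the smoothness $L$ of the utility and, for two of the algorithms, with a feature constant $C_K$. Either quantity can be a power of the number of states. We determine how far this dependence can be improved. For fixed dimensions and horizon and $G$-Lipschitz separable utilities, the minimax sample complexity of oracle-free algorithms whose cost is independent of the number of states is

$$
\widetilde\Theta\left(\frac{G^2}{\epsilon^2}+\min\left\{\sqrt{\frac L\epsilon},\ \frac{C_K^2G^2}{\epsilon^2}\right\}\right).
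$$

With the oracle, it is $\widetilde\Theta(G^2/\epsilon^2)$. Removing the oracle therefore costs nothing in standard RL but can be arbitrarily expensive in CURL. For example, maximizing Shannon entropy without it takes $\Omega(|\mathcal S|^{1/3})$ operations, even with three features. The matching upper bound comes from a polynomial-time algorithm that estimates densities from repeated states. It replaces the earlier $L^2/\epsilon^2$ term by $\sqrt{L/\epsilon}$ and has no projection error.

## 1 Introduction

Objectives such as maximum entropy exploration (Hazan et al., 2019) and imitation are concave functions of the occupancy measure (Zahavy et al., 2021). Optimizing them requires knowing how much probability a policy puts on individual states. In a bilinear MDP (Yang and Wang, 2020), these probabilities are linear in known features $\psi$, so they can be learned from few samples (Huang et al., 2023). However, the usual model-based methods sum over all states, or assume an *integral oracle* that does so (Yang and Wang, 2020; Ayoub et al., 2020).

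Lin, Magd and Vaswani (2026) removed this oracle. Their algorithms need only pointwise feature evaluations and the Gram matrix $K_\psi=\sum_s\psi(s)\psi(s)^\top$. For fixed dimensions and horizon, their best bound is $\widetilde O((G^2+L^2)/\epsilon^2)$ trajectories, up to a projection error. The two algorithms that use $\psi$ also pay polynomially for $C_K\ge\max_s\|K_\psi^{-1}\psi(s)\|_2$.

Both $L$ and $C_K$ can hide the size of the state space. A smoothed entropy that distinguishes distributions on $m$ states has $L$ of order $m$. If $\psi$ is the probability mass function of $k$ independent Bernoulli$(1/3)$ bits, then $C_K\ge(6/5)^k$. This raises the following question.

*How much dependence on $L$ and $C_K$ is unavoidable without an integral oracle?*

We answer it up to logarithmic factors.

**Contribution 1.** In Section 3, we prove that an oracle-free learner needs $\Omega(G^2/\epsilon^2+\min\{\sqrt{L/\epsilon},C_K^2G^2/\epsilon^2\})$ trajectories, unless its number of feature evaluations grows linearly with $|\mathcal S|$. This holds with horizon two and three features, even if the first two moments of $\psi$ are known exactly. We also prove an $\Omega(\sqrt{L/\epsilon})$ bound for the maximum entropy objective itself. To our knowledge, these are the first lower bounds that quantify what the oracle contributes.

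**Contribution 2.** In Section 4, we match the lower bound with a polynomial-time algorithm for every dimension and horizon. It uses a maximum likelihood estimator restricted to previously sampled states, which needs no normalizing constants. The algorithm returns a single Markov policy and makes no assumption on a policy class.

**Contribution 3.** We show that $\widetilde O(d_\psi^2)$ oracle calls, made before any interaction, remove both $L$ and $C_K$ from the sample complexity. Hence, the second term of the lower bound is due entirely to the missing oracle.

Our bounds are tight in $\epsilon$, $G$, $L$ and $C_K$. We do not optimize the polynomial dependence on the dimensions and the horizon, and we do not bound regret.

## 2 Preliminaries

We use the setting of Lin et al. (2026) and make the access model explicit. Appendix A discusses related work.

### 2.1 Concave Utility Reinforcement Learning

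An MDP has finite sets of states $\mathcal S$ and actions $\mathcal A$, a horizon $H$, a known initial distribution $\rho$ and an unknown kernel $P$. A policy $\pi$ induces state distributions $d_h^\pi$ and state-action distributions $\mu_h^\pi$. The goal is to maximize $F(\mu^\pi)=\sum_{h=1}^Hf_h(\mu_h^\pi)$, and $\pi^\star$ denotes an optimal Markov policy.

**Assumption 2.1 (Utility).** We have $f_h(\mu)=\sum_{s,a}g_{h,s,a}(\mu(s,a))$. Each $g_{h,s,a}\colon[0,1]\to\mathbb R$ is concave, and its derivative is $L$-Lipschitz and bounded by $G$ in absolute value.

This is equivalent to concavity together with Assumptions 2.1 and 2.2 of Lin et al. (2026). Standard RL is the case $L=0$.

**Example 2.1 (Maximum Entropy).** Every $g_{h,s,a}(u)$ equals $-(u+\tau)\log(u+\tau)$. For $0<\tau\le1/2$, we have $L=1/\tau$ and $G=O(\log(1/\tau))$.

### 2.2 Bilinear MDPs

**Definition 2.1 (Bilinear MDP; Yang and Wang, 2020).** The kernel is $P(s'\mid s,a)=\phi(s,a)^\top M\psi(s')$ for an unknown $M\in\mathbb R^{d_\phi\times d_\psi}$. The matrix $K_\psi$ is invertible, and for all $s$, $a$ and $V\colon\mathcal S\to\mathbb R$,

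$$
\|M\|_F\le C_M\sqrt{d_\phi},\quad \|\phi(s,a)\|_2\le C_\phi\sqrt{d_\phi},\quad \Big\|\sum_{s'}\psi(s')V(s')\Big\|_2\le C_\psi\|V\|_\infty,\quad \|K_\psi^{-1}\psi(s)\|_2\le C_K.
$$

### 2.3 Learning Objective

A *query* at any state $s$, visited or not, returns $\rho(s)$, $\psi(s)$, $\phi(s,\cdot)$ and the functions $g_{h,s,a}$. A call to the *integral oracle* takes a function $V$, which may be defined through the features, and returns $\sum_s\psi(s)V(s)$.

**Definition 2.2 (Oracle-Free Learner).** An oracle-free learner with budget $T\ge1$ is given $K_\psi$ and the constants above. It adaptively collects trajectories and makes at most $T$ queries. It returns a policy, or a mixture of policies, whose action probabilities at any state can be computed with at most $T$ further queries. Its computation is otherwise unrestricted.

A learner is *$\epsilon$-accurate* on a class of instances if, on each of them, its output $\widehat\pi$ satisfies $F(\mu^{\widehat\pi})\ge F(\mu^{\pi^\star})-\epsilon$ with probability at least $2/3$. Its sample complexity is the largest number of trajectories it collects. The notation $\widetilde O(X)$ hides factors polylogarithmic in $X$ and in the inverse failure probability.

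## 3 Lower Bounds without an Integral Oracle

Call a bilinear MDP *basic* if $H=|\mathcal A|=2$, $d_\phi=d_\psi=3$ and $(C_\phi,C_M,C_\psi)=(1,2,8)$. All our hard instances are basic.

### 3.1 Instance Design

Sampling reveals how often each feature vector occurs. It does not directly reveal how many states share that vector, which is what determines the probability of a single state. We hide a sign $\xi\in\{\pm1\}$ in these counts.

**Hidden Classes.** There is an initial state $s_0$, a sink $z$, and at most five disjoint public pools of $U$ states each. Any remaining states are unreachable. Independently, each pool contains a uniformly random subset, its *class*, whose size depends on $\xi$.

We set $\psi(z)=(1,0,0)$ and $\psi=(0,v_i)$ on class $i$, where $v_i\in\mathbb R^2$. Elsewhere, $\psi=0$. The actions are $\pm1$. The feature $\phi$ is the one-hot encoding of the three cases $(s_0,+1)$, $(s_0,-1)$ and $s\ne s_0$. Every state other than $s_0$ moves to $z$.

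**The Entropy Instance.** Fix integers $\kappa\ge2$ and $r\ge4$, and let $\theta=1/r$ and $m=\kappa^2r^2$. Let $e_+,e_-$ be the coordinate vectors of $\mathbb R^2$. For each $\sigma\in\{\pm1\}$ there are two classes.

| Class | Size | Feature $v$ |
|---|---|---|
| $A_\sigma$ | $r^2(1-\xi\sigma\theta)$ | $\kappa e_\sigma/m$ |
| $B_\sigma$ | $m(1+\xi\sigma\theta)$ | $e_\sigma/m$ |

At $s_0$, action $\sigma$ draws the next state with probability proportional to coordinate $\sigma$ of $v$. The rarely visited class $A_\sigma$ cancels the effect of $\xi$ on the Gram matrix, so $K_\psi=\operatorname{diag}(1,2/m,2/m)$. The utility is that of Example 2.1.

**The Capacity Instance.** Obtaining a quadratic dependence on $C_K$ requires a different cancellation. Fix integers $\kappa\ge1$ and $r\ge4$, and let $\theta=1/r$, $n_0=\kappa^2r^2$ and $m=\kappa^2n_0$. Choose $\lambda\in[1,3/2]$ and $\nu$ such that

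$$
\nu=2\theta(1-\lambda/\kappa^2),\qquad 2\lambda=2+\nu^2. \tag{1}
$$

The first equation gives $|\nu|\le1/2$ on this interval, so a solution exists by the intermediate value theorem. There are five classes.

| Class | Size | Feature $v$ | $Z\times$ probability of the class |
|---|---|---|---|
| $A_\sigma$ | $n_0(1+\xi\sigma\theta/\kappa)$ | $(1,\sigma\lambda/\kappa)/n_0$ | $(1+\xi\sigma\theta/\kappa)(1+\xi\sigma\lambda\theta/\kappa)$ |
| $B_\sigma$ | $m(1-\xi\sigma\theta)$ | $(1,\sigma)/m$ | $1-\theta^2$ |
| $D$ | $m$ | $\nu(-\theta,\xi)/m$ | $0$ |

At $s_0$, action $-1$ leads to $z$. Action $+1$ leads to each state of class $i$ with probability $(1,\xi\theta)\cdot v_i/Z$, where $Z=4-2\theta^2+2\lambda\theta^2/\kappa^2\in[3,65/16]$. This gives the last column.

The utility is zero except at step 2 on the pool that contains $B_+$. There, for both actions,

$$
g(0)=0,\qquad g'(u)=G\operatorname{Clip}\big(r(1-4Zmu),[-1,1]\big). \tag{2}
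$$

Thus, visits to a state-action pair are rewarded up to a capacity and penalized beyond it. The smoothness is $4ZmrG\le17G\kappa^4r^3$.

### 3.2 Sample Complexity

In the next two theorems, $c$ and $C$ are positive absolute constants.

**Theorem 3.1 (Lower Bound for Oracle-Free Learners).** Let $L\ge0$, $C_K\ge1$, $0<\epsilon\le G/88$ and $|\mathcal S|\ge CT(1+L/G)$. Suppose an oracle-free learner with budget $T$ is $\epsilon$-accurate on all basic instances with parameters $(G,L,C_K)$. Then its sample complexity is at least

$$
c\left(\frac{G^2}{\epsilon^2}+\min\left\{\sqrt{\frac L\epsilon},\ \frac{C_K^2G^2}{\epsilon^2}\right\}\right).
$$

This remains true if the learner is also given $\sum_s\psi(s)$. The bound $cG^2/\epsilon^2$ holds even with the integral oracle.

**Theorem 3.2 (Lower Bound for Maximum Entropy).** Let $0<\epsilon\le c$, $m_0\ge1/\epsilon$, $0\le\tau\le1/m_0$ and $|\mathcal S|\ge CTm_0$. Suppose an oracle-free learner with budget $T$ is $\epsilon$-accurate for Example 2.1 on all basic MDPs, with no restriction on $C_K$. Then its sample complexity is at least $c\sqrt{m_0/\epsilon}$.

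For $0<\tau\le\epsilon$, taking $m_0=1/\tau$ gives $c\sqrt{L/\epsilon}$. For $\tau\le1/|\mathcal S|$, which includes Shannon entropy, take $m_0=|\mathcal S|^{2/3}$. Constant accuracy then requires $\Omega(|\mathcal S|^{1/3})$ trajectories or queries.

### 3.3 Proof Sketch of Theorem 3.1

By (1), the first two moments of $\psi$ do not depend on $\xi$. Queries at unvisited states rarely hit a class. This leaves two sources of information.

**Class Frequencies.** These change by $O(\theta/\kappa)$ with $\xi$. Detecting the change takes about $\kappa^2/\theta^2=n_0$ trajectories.

**Repeated States.** Detecting a relative change $\Delta$ in the size of a $k$-element class takes about $\sqrt k/\Delta$ draws. This equals $n_0$ for both $A_\sigma$ and $B_\sigma$.

**Putting Everything Together.** The optimal probability of action $+1$ depends on $\xi$, and a wrong sign loses $\Omega(G\theta)$. We take $\theta$ of order $\epsilon/G$, and $\kappa$ as large as $L$ and $C_K$ permit. Appendix B gives the complete proofs of both theorems.

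## 4 A Matching Algorithm

Write $P_\omega(s)=\omega^\top M\psi(s)$ and $\omega_h^\pi=\mathbb E_{\mu_h^\pi}[\phi]$, so that $d_{h+1}^\pi=P_{\omega_h^\pi}$. After rescaling $\phi$ and $M$, Definition 2.1 gives

$$
\|\phi(s,a)\|_2\le1,\qquad\|P_\omega\|_1\le C_P\|\omega\|_2,\qquad C_P:=C_\phi C_MC_\psi d_\phi\ge1. \tag{3}
$$

The algorithm takes an accuracy $\eta\in(0,1)$ and two sample sizes $K$ and $n$.

### 4.1 Algorithm Design

**Policy Cover.** For each $1\le h<H$, start from $\Gamma_h=\eta^2I$. For every vector $u$ of an orthonormal eigenbasis of $\Gamma_h$ and both signs, run LSVI-UCB (Jin et al., 2020) for $K$ episodes. The reward is $(1\pm u^\top\phi)/2$ at step $h$ and zero elsewhere. Take the uniform mixture of the resulting policies, and let $x$ be its average step-$h$ feature over $K$ fresh trajectories.

If one of these vectors satisfies $\|x\|_{\Gamma_h^{-1}}>1$, store it with its policy, add $xx^\top$ to $\Gamma_h$, and repeat. Otherwise, stop. Let $x_{h,1},\dots,x_{h,J_h}$ be the stored vectors, and let $p_{h,j}$ be the law of $s_{h+1}$ under the $j$th stored policy. For $\omega=(\omega_1,\dots,\omega_{H-1})$, define

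$$
q_h=\frac1{J_h}\sum_jp_{h,j},\qquad \beta_{h,j}(\omega)=x_{h,j}^\top\Gamma_h^{-1}\omega_h.
$$

For $h=0$, set $J_0=1$, $\beta_{0,1}=1$ and $p_{0,1}=\widehat p_{0,1}=q_0=\rho$. Let $J=\max_hJ_h$ and $b=16C_P\sqrt{d_\phi J}$. For each $1\le h<H$, draw $K$ states $s_i\sim q_{h-1}$ and set

$$
\Omega_h=\big\{\omega_h\in\operatorname{conv}\{\phi(s_i,a):i\le K,\ a\in\mathcal A\}:\ \|\omega_h\|_{\Gamma_h^{-1}}\le b\big\}.
$$

For $\omega\in\Omega:=\prod_h\Omega_h$, the functions $d_1^\omega:=\rho$ and $d_{h+1}^\omega:=P_{\omega_h}$ are probability distributions.

**Density Estimation.** For $h\ge1$, each $p=p_{h,j}$ is linear in $\psi$. We estimate it by $\widehat p_{h,j}=\widehat c^\top\psi$ from samples $y_1,\dots,y_n\sim p$, in one of three ways.

1. *Censored likelihood.* Draw a separate batch of $n$ states from $q_h$, and let $\mathcal X$ be the set of states in it. Replace every $y_i\notin\mathcal X$ by a symbol $\perp$. Maximize the likelihood over the distributions on $\mathcal X\cup\{\perp\}$ that equal some $c^\top\psi$ on $\mathcal X$.
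2. *Gram matrix.* Set $\widehat c=n^{-1}\sum_iK_\psi^{-1}\psi(y_i)$. This uses the regression target of Yang and Wang (2020).
3. *Integral oracle.* Compute a 2-approximate barycentric spanner $z_k=\sum_s\psi(s)V_k(s)$, $k\le d_\psi$, of $\mathcal Z=\{\sum_s\psi(s)V(s):\|V\|_\infty\le1\}$. Solve $\widehat c^\top z_k=n^{-1}\sum_iV_k(y_i)$ for all $k$.

We then set $\widehat d_{h+1}^{\,\omega}(s)=\operatorname{Clip}\big(\sum_j\beta_{h,j}(\omega)\widehat p_{h,j}(s),[0,1]\big)$ for $0\le h<H$.

**Local Best Response.** Let $\mathcal W$ consist of all $w=(w_1,\dots,w_{H-1})$ with $\|w_h\|_2\le HGC_P$, and put $w_H=0$. Given $(\omega,w)$, a step $h$ and a state $s$, define the nonincreasing, $L$-Lipschitz functions

$$
Q_a(t)=g'_{h,s,a}\big(t\,\widehat d_h^{\,\omega}(s)\big)+\phi(s,a)^\top w_h,\qquad t\in[0,1].
$$

Let $N=1+\lceil L/(G\eta)\rceil$. Select the $N$ largest numbers $Q_a(i/N)$ over $a\in\mathcal A$ and $1\le i\le N$, breaking ties toward smaller $i$. Let $\pi_a$ be the fraction of selected numbers that belong to action $a$. Define $\pi_h^{\omega,w}(a\mid s)=\pi_a$ and $V_h(s)=\max_aQ_a(\pi_a)$.

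If $\vartheta$ is the smallest selected number, then $Q_a(\pi_a)\le\vartheta+L/N$ for all $a$, and $Q_a(\pi_a)\ge\vartheta$ whenever $\pi_a>0$. Hence,

$$
\sum_a\pi_aQ_a(\pi_a)\ge V_h(s)-G\eta. \tag{4}
$$

The $|\mathcal A|$ lists are sorted, so binary search finds $\pi$ in time $\operatorname{poly}(|\mathcal A|,\log N)$.

**Primal-Dual Update.** At $(\omega,w)$, draw one fresh state $y_{h,j}\sim p_{h,j}$ for every $(h,j)$. For $1\le h<H$, compute

$$
\begin{aligned}
\widehat u_h&=\Gamma_h^{-1}\sum_jx_{h,j}V_{h+1}(y_{h,j})-w_h,\\
\widehat v_h&=\sum_j\beta_{h-1,j}(\omega)\sum_a\pi_h^{\omega,w}(a\mid y_{h-1,j})\,\phi(y_{h-1,j},a)-\omega_h.
\end{aligned}
$$

Then update as follows, where the first projection is in the norm $\|\cdot\|_{\Gamma_h^{-1}}$:

$$
\omega_h\leftarrow\operatorname{Proj}_{\Omega_h}\Big(\omega_h+\frac{\Gamma_h\widehat u_h}{G\sqrt K}\Big),\qquad w\leftarrow\operatorname{Proj}_{\mathcal W}\Big(w-\frac{G\,\widehat v}{\sqrt K}\Big). \tag{5}
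$$

**Algorithm 1: Density-Guided Primal-Dual (DPD)**

1. Build the policy covers, the set $\Omega$ and the estimates $\widehat p_{h,j}$.
2. From any point of $\Omega\times\mathcal W$, run (5) for $K$ steps. Let $\overline\omega$ be the average of the iterates $\omega^1,\dots,\omega^K$.
3. Fix $\omega=\overline\omega$ and run only the $w$-update for $K$ steps, with iterates $w^1,\dots,w^K$.
4. Return the Markov policy $\widehat\pi_h(\cdot\mid s)=K^{-1}\sum_k\pi_h^{\overline\omega,w^k}(\cdot\mid s)$.

### 4.2 Sample Complexity

**Theorem 4.1 (Sample Complexity of DPD).** Consider a bilinear MDP under Assumption 2.1, and let $0<\epsilon\le G$. With suitable $\eta$, $K$ and $n$, DPD returns an $\epsilon$-optimal policy with probability at least $1-\delta$, using

$$
\operatorname{poly}(d_\phi,d_\psi,H,C_P)\cdot\widetilde O\big(G^2/\epsilon^2+\Xi\big)
$$

trajectories. The term $\Xi$ depends on the density estimator:

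1. $\Xi=\sqrt{L/\epsilon}$ for censored likelihood, which does not use $K_\psi$;
2. $\Xi=C_\psi^2C_K^2G^2/\epsilon^2$ for the Gram matrix estimator;
3. $\Xi=0$ given $O(d_\psi^2\log(2d_\psi))$ calls to the integral oracle.

DPD queries only visited states, and evaluating its policy takes one query. Its running time is polynomial in the sample bound, $|\mathcal A|$ and $\log(2+L/\epsilon)$. Here we use real arithmetic and treat the likelihood maximizations and projections, which are explicit convex programs, as solved exactly. Theorems 3.1 and 4.1 together give the minimax rate.

**Corollary 4.1 (Minimax Sample Complexity).** Let $H,d_\phi,d_\psi,C_\phi,C_M,C_\psi$ be bounded by a fixed constant that is at least $8$. Let $C_K\ge1$ and $\epsilon\le G/88$. Among oracle-free learners with a budget independent of $|\mathcal S|$, the optimal sample complexity is

$$
\widetilde\Theta\Big(G^2/\epsilon^2+\min\big\{\sqrt{L/\epsilon},\ C_K^2G^2/\epsilon^2\big\}\Big).
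$$

With the integral oracle, it is $\widetilde\Theta(G^2/\epsilon^2)$.

### 4.3 Proof Sketch of Theorem 4.1

**Density Error.** We do not estimate the utility gradient uniformly. We need only an approximate supergradient, whose error is controlled by

$$
\operatorname{Err}_q(\widehat p,p):=\sum_s\ell\big(|\widehat p(s)-p(s)|,q(s)\big),\qquad \ell(t,q):=\min\{2G,Lt\}\cdot\min\{t,q\}.
$$

This loss is quadratic for small errors and at most $2G\|\widehat p-p\|_1$. Censored likelihood makes it of order $G/\sqrt n+L/n^2$, whatever the support size. For intuition, a uniform distribution on $m$ states produces about $n^2/m$ repeats. The squared relative error is then $m/n^2$, and it is multiplied by the curvature $L/m$.

**Optimization.** The vectors $w_h$ are multipliers for the constraints that the step-$h$ feature expectation equals $\omega_h$. The first pass finds nearly optimal targets $\overline\omega$. The second pass finds a Markov policy that meets them. Appendix C gives the complete proof.

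## 5 Conclusion

For fixed dimensions and horizon, removing the integral oracle from CURL in bilinear MDPs costs $\min\{\sqrt{L/\epsilon},C_K^2G^2/\epsilon^2\}$ trajectories on top of the standard RL rate, up to logarithmic factors. An oracle-free guarantee can therefore drop either $L$ or $C_K$, but not both. The optimal dependence on the dimensions and the horizon remains open, as does the rate for nonseparable utilities.

## A Additional Related Work

**CURL with Function Approximation.** The table compares rates for fixed dimensions and horizon. The stated bounds of Lin et al. (2026) for OCUPO-On and OCUPO-Off suppress polynomial factors in $C_K$.

| Method | Integral oracle | Trajectories, up to logarithms | Optimality gap |
|---|---|---|---|
| OCUPO-On | No | $(G+L)^4/\epsilon^4$ | $\epsilon$ |
| OCUPO-Off, OCUPO-Lin | No | $(G^2+L^2)/\epsilon^2$ | $\epsilon+\varepsilon_{\rm proj}$ |
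| DPD and Theorem 3.1 | No | $G^2/\epsilon^2+\min\{\sqrt{L/\epsilon},C_K^2G^2/\epsilon^2\}$ | $\epsilon$ |
| DPD and Theorem 3.1 | Yes | $G^2/\epsilon^2$ | $\epsilon$ |

OCUPO-Lin also applies when $\psi$ is unknown, whereas DPD does not. Huang et al. (2023) estimate occupancies in $\ell_1$, so their approach needs no smoothness. However, their likelihood class is normalized over the whole state space, and their policy search is not efficient. Li et al. (2023) treat convex functions of a finite-dimensional embedding using an optimistic planning oracle.

**Estimating Normalizing Constants.** The closest statistical problem is estimating a sum of $m$ weights from samples drawn in proportion to them (Motwani et al., 2007). Beretta and Tětek (2022) show that relative error $\theta$ costs $\Theta(\sqrt m/\theta)$ samples. Counting repeats, and splitting a lower bound into a frequency test and a set-size test, come from this line of work. Our instances must in addition match the moments of $\psi$ at a prescribed $C_K$, and our estimator handles a linear family with no bound on its support. Kong et al. (2003) treat the base measure of such integration problems as an unknown parameter.

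**Algorithmic Ingredients.** Our policy cover follows the elliptical and spanner constructions of Agarwal et al. (2020) and Mhammedi et al. (2023). The saddle-point updates follow Nemirovski et al. (2009), and statewise responses to dual prices appear in Agrawal and Devanur (2015). The bracketing argument for maximum likelihood is classical (Wong and Shen, 1995). Our oracle estimator is a minimum-distance estimator in the spirit of Yatracos (1985). The representation of occupancies through feature expectations is the one used by Lin et al. (2026).

## B Deferred Details and Proofs for Section 3

### B.1 Indistinguishability

Consider a hidden-class construction in which the utility, the given moments of $\psi$, and the features of all reachable classes do not depend on $\xi$. Let $m_i^\xi$ be the size of class $i$. Let $P_a^\xi$ be the law of the class, or sink, reached by action $a$ from $s_0$. Define

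$$
m_i=\min_\xi m_i^\xi,\qquad \Delta_i=\frac{|m_i^+-m_i^-|}{m_i},\qquad \overline P_i=\max_{\xi,a}P_a^\xi(i).
$$

**Lemma B.1 (Hidden Sign).** Suppose that $U\ge200T\max_{i,\xi}m_i^\xi$ and that, for all $a$ and $i$,

$$
\chi^2(P_a^+\|P_a^-)\le\frac{C_1}{n_0},\qquad \frac{\overline P_i}{m_i}\le\frac{C_1}{n_0},\qquad \frac{\overline P_i^2\Delta_i^2}{m_i}\le\frac{C_1}{n_0^2}. \tag{6}
$$

There is $c_1>0$, depending only on $C_1$, such that $n\le c_1n_0$ trajectories and $2T$ queries identify a uniformly random $\xi$ with probability at most $0.6$.

*Proof.* Consider an ideal experiment in which a query at an unvisited pool state always returns $\psi=0$. It agrees with the real experiment until a query hits an unvisited member of a class. Given $\xi$ and the ideal transcript, the unvisited part of each class is a uniform subset of the unvisited part of its pool. Each query therefore hits with probability at most $\max_im_i^\xi/U$. The two experiments differ with probability at most $0.01$.

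Stop the ideal experiment as soon as some class $i$ has been drawn more than $m_i/2$ times. By Markov's inequality, this happens with probability at most $\sum_i2n\overline P_i/m_i\le10C_1c_1$.

Before stopping, let $k_i\le m_i/2$ be the number of distinct visited states of class $i$. The next trajectory selects a class according to $P_a^\xi$. Within class $i$, it repeats a visited state with probability $k_i/m_i^\xi$. Given these two outcomes, the state is uniform on the visited or the unvisited part of the pool, regardless of $\xi$.

For Bernoulli laws, $\mathrm{KL}(x\|y)\le(x-y)^2/(y(1-y))$. Hence, the repeat indicator has divergence at most $2k_i\Delta_i^2/m_i$. Since $\mathbb E[k_i]\le n\overline P_i$, the chain rule bounds the divergence between the stopped transcripts by

$$
n\max_a\chi^2(P_a^+\|P_a^-)+2n^2\sum_i\frac{\overline P_i^2\Delta_i^2}{m_i}\le C_1c_1+10C_1c_1^2.
$$

For small $c_1$, Pinsker's inequality proves the claim. $\square$

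Let $x$ be the probability that the returned policy plays $+1$ at $s_0$. Learning and then computing $x$ take at most $2T$ queries. Suppose that, for every $\epsilon$-optimal policy, the sign of $x-1/2$ determines $\xi$. Then Lemma B.1 shows that an $\epsilon$-accurate learner needs more than $c_1n_0$ trajectories.

### B.2 Proof of Theorem 3.1

We use the capacity instance. Its class sizes are integers because $n_0\theta/\kappa=\kappa r$ and $m\theta=\kappa^4r$.

**Moments.** Write the feature of a class state as $(0,v^{(1)},v^{(2)})$. Summing over all class states and using (1),

$$
\sum v^{(1)}=4-\nu\theta,\qquad \sum v^{(2)}=\xi\Big(\frac{2\lambda\theta}{\kappa^2}-2\theta+\nu\Big)=0,\qquad \sum v^{(1)}v^{(2)}=\frac{\xi\theta}m(2\lambda-2-\nu^2)=0,
$$

$$
\sum (v^{(1)})^2=\frac2{n_0}+\frac{2+\nu^2\theta^2}m\ge\frac2{n_0},\qquad \sum (v^{(2)})^2=\frac{2\lambda^2+2+\nu^2}m\ge\frac4m.
$$

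Thus, $K_\psi$ is diagonal, and neither it nor $\sum_s\psi(s)$ depends on $\xi$.

**Regularity Constants.** On $A_\sigma$, the nonzero coordinates of $K_\psi^{-1}\psi$ are at most $1/2$ and $3\kappa/8$ in absolute value. On $B_\sigma$ and $D$, they are at most $1/2$ and $1/4$. At $z$, the norm is one. Hence, $\|K_\psi^{-1}\psi(s)\|_2\le\kappa$ everywhere. Moreover,

$$
\sum_s\|\psi(s)\|_2\le1+\sqrt{13}+2\sqrt2+0.52<8,
$$

and every row of $M$ has norm at most one. The instance is therefore basic.

**Indistinguishability.** Only the probabilities of $A_+$ and $A_-$ depend on $\xi$. They exceed $1/10$ and change by $O(\theta/\kappa)$, so the $\chi^2$-divergence is $O(\theta^2/\kappa^2)=O(1/n_0)$. Every class has $m_i\ge3n_0/4$. The ratio $\Delta_i^2/m_i$ is $O(\theta^2/(\kappa^2n_0))=O(1/n_0^2)$ for $A_\sigma$ and $B_\sigma$, and zero for $D$. This verifies (6) with an absolute constant.

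**Identifying the Sign.** By concavity, the uniform action distribution is optimal at step 2. The best utility for a given $x$ is therefore

$$
\Phi(x)=2|B_+|\,g\Big(\frac{x(1+\xi\theta)}{2Zm}\Big).
$$

By (2),

$$
\Phi'(x)=\frac{G(1-\theta^2)}Z\operatorname{Clip}\big(r[1-2x(1+\xi\theta)],[-1,1]\big).
$$

The maximizer is $x^\xi=1/(2(1+\xi\theta))$, so $x^+<1/2<x^-$. Between $x^\xi$ and $1/2$, the clipped factor moves linearly from $0$ to $-\xi$. Hence,

$$
\Phi(x^\xi)-\Phi(1/2)=\frac{G(1-\theta^2)}{2Z}\,\big|x^\xi-1/2\big|=\frac{G\theta(1-\xi\theta)}{4Z}>\frac{G\theta}{22}.
$$

Take $r=\lfloor G/(22\epsilon)\rfloor\ge4$. By concavity of $\Phi$, an $\epsilon$-optimal policy has $x<1/2$ if $\xi=+1$, and $x>1/2$ if $\xi=-1$.

**Putting Everything Together.** Let

$$
\kappa=\Big\lfloor\min\big\{C_K,\ (L/(17Gr^3))^{1/4}\big\}\Big\rfloor.
$$

If $\kappa\ge1$, the instance has parameters $(G,L,C_K)$. Its classes have size at most $2m\le2L/G$, so the required pools fit in $\mathcal S$. Lemma B.1 gives the lower bound $c_1n_0$. The theorem follows from $r=\Theta(G/\epsilon)$ and

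$$
n_0\ge r^2,\qquad n_0\ge\frac14\min\Big\{C_K^2r^2,\ \sqrt{Lr/(17G)}\Big\}.
$$

If $\kappa=0$, then $\sqrt{L/\epsilon}=O(r^2)$, and the standard two-armed bandit bound suffices. Use three states $s_0,z,z'$ with one-hot $\psi$, padded by unreachable states with $\psi=0$. Action $\sigma$ leads from $s_0$ to $z'$ with probability $(1+\xi\sigma\theta)/2$, and otherwise to $z$. The state $z'$ has linear reward $G$.

Playing the worse action with probability at least $1/2$ loses at least $G\theta/2>\epsilon$. Each trajectory contributes divergence $O(\theta^2)$, so $\Omega(r^2)$ trajectories are needed. The features do not depend on $\xi$, so this last bound also holds with the integral oracle. $\square$

### B.3 Proof of Theorem 3.2

Use the entropy instance with $r=\lfloor1/(100\sqrt\epsilon)\rfloor\ge4$ and $\kappa=\lfloor\sqrt{m_0}/r\rfloor\ge2$. Then $m\le m_0$, so $\tau\le1/m$ and the pools fit in $\mathcal S$.

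Let $p_\pm$ be the next-state law of the action $\sigma$ with $\xi\sigma=\pm1$. Its normalizing constant and the probability of its class $A_\sigma$ are

$$
Z_\pm=1+\frac1\kappa\pm\theta\Big(1-\frac1\kappa\Big)\in\Big[\frac34,2\Big],\qquad \alpha_\pm=\frac{1\mp\theta}{\kappa Z_\pm}.
$$

The rows of $M$ have norm at most $4/3$, and $\sum_s\|\psi(s)\|_2\le5$, so the instance is basic.

**Indistinguishability.** We have $\alpha_+<\alpha_-\le1/2$, $\alpha_\pm=\Theta(1/\kappa)$ and $\alpha_--\alpha_+=O(\theta/\kappa)$. Also, $\Delta_i=O(\theta)$ for every class. These estimates and the class sizes give (6) with $n_0=\kappa r^2=\Omega(\sqrt{m_0/\epsilon})$.

**Identifying the Sign.** By symmetry, assume $\xi=+1$. Uniform actions are again optimal at step 2. With $g$ from Example 2.1, the best utility for a given $x$ is, up to a constant,

$$
\Phi(x)=g(x)+g(1-x)+2\sum_sg\big(xp_+(s)/2\big)+2\sum_sg\big((1-x)p_-(s)/2\big).
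$$

On $[1/4,3/4]$, we have $\Phi''(x)\ge-2/x-2/(1-x)\ge-32/3$. Moreover,

$$
\Phi'(1/2)=\mathbb E_{p_-}\log\big(p_-(s)/4+\tau\big)-\mathbb E_{p_+}\log\big(p_+(s)/4+\tau\big).
$$

Here $p_\pm(s)=v/Z_\pm$ with $v\in\{1/m,\kappa/m\}$, and the larger value of $v$ is more likely under $p_-$. Using $\tau\le v$, $Z_+-Z_-\ge\theta$ and $\log(y/y')\ge(y-y')/y$, we obtain

$$
\Phi'(1/2)\ge\min_v\log\frac{v/(4Z_-)+\tau}{v/(4Z_+)+\tau}\ge\min_v\frac{v\theta/16}{4v/3}=\frac{3\theta}{64}.
$$

Consequently,

$$
\Phi\Big(\frac12+\frac{9\theta}{2048}\Big)-\Phi\Big(\frac12\Big)\ge\frac3{64}\Big(\frac{3\theta}{64}\Big)^2>10^{-4}\theta^2\ge\epsilon.
$$

By concavity, every $\epsilon$-optimal policy has $x>1/2$. Lemma B.1 completes the proof. $\square$

## C Deferred Details and Proofs for Section 4

We write $X\lesssim Y$ if $X\le\operatorname{poly}(d_\phi,d_\psi,H,C_P,\log(1/(\eta\delta)))\cdot Y$. We take $K$ to be a sufficiently large such multiple of $\eta^{-2}$, and $\eta$ small enough that $b\eta\le1$. Appendix D states the cited tools.

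### C.1 Policy Cover

**Lemma C.1 (Cover).** We have $J=O(d_\phi\log(2/\eta))$, and the construction uses $\lesssim\eta^{-2}$ trajectories. With probability at least $1-\delta$, the following hold for every $1\le h<H$.

(a) $J_h\ge1$, and $\|\omega_h^\pi\|_{\Gamma_h^{-1}}\le3\sqrt{d_\phi}$ for every policy $\pi$.

(b) For every vector $\omega_h$ and every $j$, we have $|\beta_{h,j}(\omega)|\le\|\omega_h\|_{\Gamma_h^{-1}}$ and

$$
\Big\|P_{\omega_h}-\sum_j\beta_{h,j}(\omega)p_{h,j}\Big\|_1\le2C_P\sqrt J\,\eta\,\|\omega_h\|_{\Gamma_h^{-1}}.
$$

(c) Some $\widetilde\omega_h\in\Omega_h$ satisfies $\|\widetilde\omega_h-\omega_h^{\pi^\star}\|_2\le b\eta$.

*Proof.* Each stored vector has norm at most one and at least doubles $\det\Gamma_h$. Hence, $2^{J_h}\le(1+J_h/(d_\phi\eta^2))^{d_\phi}$. This bounds $J$ and the number of trajectories.

The rewards given to LSVI-UCB are linear in $\phi$, since $1=\phi^\top M\sum_s\psi(s)$. By (3), padding $\phi$ with zeros to dimension $\lceil d_\phi C_P^2\rceil$ meets the normalization of Lemma D.1. Apply that lemma, and apply Lemma D.2 to the initial states and the feature averages. With probability at least $1-\delta/2$, every run in a direction $u$ returns a vector $x$ within $\eta$ of its policy's feature expectation, with

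$$
u^\top x\ge\max_\pi u^\top\omega_h^\pi-2\eta.
$$

For (a), let $u$ be a vector of the final eigenbasis, with eigenvalue $\lambda_u\ge\eta^2$. The stopping rule gives $|u^\top\omega_h^\pi|\le\sqrt{\lambda_u}+2\eta\le3\sqrt{\lambda_u}$. Summing over the basis proves the norm bound. If $J_h$ were zero, then $1=\|P_{\omega_h^\pi}\|_1\le3C_P\sqrt{d_\phi}\eta$, which contradicts $b\eta\le1$.

For (b), the definition of $\Gamma_h$ gives

$$
\sum_j\beta_{h,j}^2\le\|\omega_h\|^2_{\Gamma_h^{-1}},\qquad \omega_h=\sum_j\beta_{h,j}x_{h,j}+\eta^2\Gamma_h^{-1}\omega_h.
$$

The last term has norm at most $\eta\|\omega_h\|_{\Gamma_h^{-1}}$. Replacing each $x_{h,j}$ by the true feature expectation of its policy adds an error of at most $\sqrt J\eta\|\omega_h\|_{\Gamma_h^{-1}}$. Now apply (3).

For (c), let $e=6C_P\sqrt{d_\phi J}\eta\le1/2$ and $d^\circ=\min\{d_h^{\pi^\star},3\sqrt{d_\phi}Jq_{h-1}\}$. Parts (a) and (b) at step $h-1$ give $\|d_h^{\pi^\star}-d^\circ\|_1\le e$. For $h=1$, this is immediate. The normalization $\widetilde d$ of $d^\circ$ is thus within $2e$ of $d_h^{\pi^\star}$.

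For the analysis only, keep each sampled state $s_i$ with probability $d^\circ(s_i)/(3\sqrt{d_\phi}Jq_{h-1}(s_i))$. A sample is kept with overall probability at least $1/(6\sqrt{d_\phi}J)$, and the kept states are independent with law $\widetilde d$. Let $\widetilde\omega_h$ be the average of $\sum_a\pi_h^\star(a\mid s_i)\phi(s_i,a)$ over them. By a Chernoff bound and Lemma D.2, with probability at least $1-\delta/(2H)$,

$$
\|\widetilde\omega_h-\omega_h^{\pi^\star}\|_2\le2e+\eta\le13C_P\sqrt{d_\phi J}\,\eta.
$$

Since $\Gamma_h\succeq\eta^2I$, part (a) gives $\|\widetilde\omega_h\|_{\Gamma_h^{-1}}\le b$. Hence, $\widetilde\omega_h\in\Omega_h$. $\square$

### C.2 Density Estimation

**Lemma C.2 (Density Error).** Let $p=c_\star^\top\psi$ and $q$ be distributions with $p\le Jq$, and let $\iota=\log(2nd_\psi/\delta)$. With probability at least $1-\delta$, the error $\operatorname{Err}_q(\widehat p,p)$ is at most an absolute constant times

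1. $G\sqrt{d_\psi\iota/n}+JLd_\psi\iota^2/n^2$ for censored likelihood;
2. $GC_\psi C_K\sqrt{\iota/n}$ for the Gram matrix estimator;
3. $Gd_\psi\sqrt{\iota/n}$ for the integral oracle estimator.

*Proof.* We first treat censored likelihood, in three steps. Each step has failure probability at most $\delta/3$.

**Accuracy on $\mathcal X$.** Condition on the batch from $q$. The feasible distributions form a compact set that contains the true censored law $P_\star$ and spans a space of dimension $k\le d_\psi+1$. Expand each feasible $P$ in a barycentric spanner of this set (Lemma D.5). Round each coefficient up to a multiple of $1/(kn)$. Since the spanner consists of distributions, this yields $\overline P\ge P$ with $\|\overline P-P\|_1\le1/n$. There are at most $(2kn+1)^k$ such functions.

Let $D^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. For each fixed $\overline P$, the censored samples satisfy

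$$
\mathbb E\prod_{i=1}^n\sqrt{\frac{\overline P(y_i)}{P_\star(y_i)}}=\Big(\sum\sqrt{\overline PP_\star}\Big)^n\le\exp\Big(\frac12-\frac n2D^2(\overline P,P_\star)\Big).
$$

For the rounding of the maximizer $\widehat P$, the product is at least one. Markov's inequality, a union bound and $D^2(P,\overline P)\le1/n$ therefore give $D^2(\widehat P,P_\star)\le\gamma/n$, where $\gamma=O(d_\psi\iota)$.

Put $e(s)=|\widehat p(s)-p(s)|$, with the convention $0/0=0$. Since $(\sqrt p+\sqrt{\widehat p})^2\le2(p+\widehat p)$ on $\mathcal X$, this bound and the Cauchy–Schwarz inequality give

$$
\sum_{s\in\mathcal X}\frac{e(s)^2}{p(s)+\widehat p(s)}\le\frac{2\gamma}n,\qquad \sum_{s\in\mathcal X}e(s)\le2\sqrt{\frac\gamma n}. \tag{7}
$$

**Empirical Loss.** On the support of $q$, define

$$
\lambda_c(s)=\frac{\ell(|c^\top\psi(s)-p(s)|,\,q(s))}{q(s)}\in[0,2G].
$$

Then $\operatorname{Err}_q(\widehat p,p)=\mathbb E_q[\lambda_{\widehat c}]$. On $\mathcal X$, we have $p+\widehat p\le2Jq+e\le3J\max\{q,e\}$. Therefore,

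$$
q\lambda_{\widehat c}\le2Ge,\qquad \lambda_{\widehat c}\le\frac{Le^2}{\max\{q,e\}}\le\frac{3JLe^2}{p+\widehat p}. \tag{8}
$$

Let $s_1,\dots,s_n$ be the batch from $q$, and let $n(s)$ be the multiplicity of $s$ in it. Given $s_i$, the count $n(s_i)-1$ is binomial with parameters $n-1$ and $q(s_i)$. Bernstein's inequality and a union bound over $i$ give $n(s)\le2nq(s)+O(\iota)$ for all $s\in\mathcal X$. By (7) and (8),

$$
\frac1n\sum_i\lambda_{\widehat c}(s_i)\le2\sum_{s\in\mathcal X}q(s)\lambda_{\widehat c}(s)+\frac{O(\iota)}n\sum_{s\in\mathcal X}\lambda_{\widehat c}(s)\le8G\sqrt{\frac\gamma n}+O\Big(\frac{JL\gamma\iota}{n^2}\Big).
$$

**Extension to Unseen States.** The function $\ell$ is continuous and nondecreasing in its first argument. Hence, for fixed $(s,t)$, the set $\{c:\lambda_c(s)\le t\}$ is empty, all of $\mathbb R^{d_\psi}$, or a slab between two parallel hyperplanes. For $k\ge d_\psi$, any $k$ such sets produce at most $(O(k/d_\psi))^{d_\psi}$ membership patterns. The fixed class $\{\lambda_c\}$ therefore has pseudo-dimension $O(d_\psi)$.

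By Lemma D.4, its empirical and true means differ by $O(G\sqrt{d_\psi\iota/n})$, uniformly in $c$. This deviation does not involve $L$, and part 1 follows.

**The Other Two Estimators.** For both, we use $\operatorname{Err}_q(\widehat p,p)\le2G\|\widehat p-p\|_1$. The Gram matrix estimator averages vectors of norm at most $C_K$ with mean $c_\star$. Lemma D.2 and $\|\widehat p-p\|_1\le C_\psi\|\widehat c-c_\star\|_2$ prove part 2.

The set $\mathcal Z$ is compact, and it spans $\mathbb R^{d_\psi}$ because $K_\psi$ is invertible. One oracle call with $V=\operatorname{sign}(u^\top\psi)$ maximizes $u^\top z$ over it. Lemma D.5 thus gives the spanner with $O(d_\psi^2\log(2d_\psi))$ calls, and the same spanner serves all $(h,j)$. Finally,

$$
\|\widehat p-p\|_1=\max_{z\in\mathcal Z}(\widehat c-c_\star)^\top z\le2\sum_{k=1}^{d_\psi}\Big|\frac1n\sum_iV_k(y_i)-\mathbb E_p[V_k]\Big|.
$$

Hoeffding's inequality proves part 3. $\square$

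We apply Lemma C.2 with failure probability $\delta/(HJ)$, and choose $n$ so that

$$
\operatorname{Err}_{q_h}(\widehat p_{h,j},p_{h,j})\le G\eta\qquad\text{for all }h,j. \tag{9}
$$

Up to logarithms and the factors hidden by $\lesssim$, the three estimators need, respectively,

$$
n=\eta^{-2}+\sqrt{L/(G\eta)},\qquad n=C_\psi^2C_K^2\eta^{-2},\qquad n=\eta^{-2}. \tag{10}
$$

From now on, we condition on Lemma C.1 and on (9).

### C.3 The Lagrangian

For $\omega\in\Omega$ and a Markov policy $\pi$, let $\mu_h^{\omega,\pi}(s,a)=d_h^\omega(s)\pi_h(a\mid s)$, and let $\overline\phi_h^{\,\omega,\pi}$ be the mean of $\phi$ under this distribution. Define

$$
\mathcal L(\omega,\pi,w)=\sum_{h=1}^Hf_h(\mu_h^{\omega,\pi})+\sum_{h=1}^{H-1}\big\langle w_h,\overline\phi_h^{\,\omega,\pi}-\omega_h\big\rangle.
$$

**Lemma C.3 (Exact Penalty).** For all $\omega\in\Omega$ and $\pi$, we have $F(\mu^\pi)\ge\min_{w\in\mathcal W}\mathcal L(\omega,\pi,w)$. Moreover, $F(\mu^{\pi^\star})-\min_{w\in\mathcal W}\mathcal L(\widetilde\omega,\pi^\star,w)\lesssim G\eta$.

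*Proof.* Let $e_h=\|d_h^\pi-d_h^\omega\|_1$, so $e_1=0$. Markov kernels contract the $\ell_1$ norm, so (3) gives $e_{h+1}\le e_h+C_P\|\overline\phi_h^{\,\omega,\pi}-\omega_h\|_2$. Each $f_h$ is $G$-Lipschitz in $\ell_1$. Hence,

$$
F(\mu^\pi)\ge\sum_hf_h(\mu_h^{\omega,\pi})-HGC_P\sum_{h<H}\|\overline\phi_h^{\,\omega,\pi}-\omega_h\|_2=\min_{w\in\mathcal W}\mathcal L(\omega,\pi,w).
$$

Lemma C.1(c) gives $\|d_h^{\widetilde\omega}-d_h^{\pi^\star}\|_1\le C_Pb\eta$ and $\|\overline\phi_h^{\,\widetilde\omega,\pi^\star}-\widetilde\omega_h\|_2\le2C_Pb\eta$. Substituting these into the middle expression proves the second claim. $\square$

**Lemma C.4 (Approximate Supergradient).** Let $\omega,\omega'\in\Omega$, let $\pi,\pi'$ be Markov policies, and write $\mu=\mu_h^{\omega,\pi}$ and $\mu'=\mu_h^{\omega',\pi'}$. Define $R_h(s,a)=g'_{h,s,a}(\widehat d_h^{\,\omega}(s)\pi_h(a\mid s))$. Then

$$
f_h(\mu')-f_h(\mu)-\langle R_h,\mu'-\mu\rangle\lesssim G\eta.
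$$

*Proof.* Fix $s$, and let $t=|\widehat d_h^{\,\omega}(s)-d_h^\omega(s)|$. The concave function $k_a(u)=g_{h,s,a}(u)-R_h(s,a)u$ is maximized at $\widehat d_h^{\,\omega}(s)\pi_h(a\mid s)$. Its slope at $\mu(s,a)$ is at most $\min\{2G,Lt\}$ in absolute value. Evaluate the tangent at $\mu(s,a)$ both at the maximizer and at $\mu'(s,a)$. This gives

$$
k_a(\mu'(s,a))-k_a(\mu(s,a))\le\min\{2G,Lt\}\cdot\min\big\{t\,\pi_h(a\mid s),\ \mu(s,a)+\mu'(s,a)\big\}.
$$

Summing over actions, state $s$ contributes at most $\ell(t,d_h^\omega(s)+d_h^{\omega'}(s))$. For $h=1$, this is zero.

For $h\ge2$, let $\alpha=2bJ$ and $t_0(s)=\max_j|\widehat p_{h-1,j}(s)-p_{h-1,j}(s)|$. By Lemma C.1(b), there is a function $\varrho\ge0$ with $\|\varrho\|_1\lesssim\eta$ such that, at every state,

$$
t\le\alpha t_0+\varrho,\qquad d_h^\omega+d_h^{\omega'}\le\alpha q_{h-1}+\varrho.
$$

The function $\ell$ is nondecreasing in both arguments and satisfies

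$$
\ell(\alpha t_0+\varrho,\alpha q+\varrho)\le4\alpha^2\ell(t_0,q)+4G\varrho.
$$

Indeed, if $\varrho\ge\alpha\min\{t_0,q\}$, the left side is at most $4G\varrho$. Otherwise, it is at most $\ell(2\alpha t_0,2\alpha q)$. Summing over states and using (9) bounds the total by $4\alpha^2JG\eta+4G\|\varrho\|_1\lesssim G\eta$. $\square$

**Lemma C.5 (One-Step Inequality).** Fix $(\omega,w)\in\Omega\times\mathcal W$, let $\pi=\pi^{\omega,w}$, and let $u,v$ be the expectations of $\widehat u,\widehat v$. For all $\omega'\in\Omega$, $w'\in\mathcal W$ and $\pi'$,

$$
\mathcal L(\omega',\pi',w)-\mathcal L(\omega,\pi,w')-\langle u,\omega'-\omega\rangle-\langle v,w-w'\rangle\lesssim G\eta.
$$

*Proof.* With $R_h$ from Lemma C.4, the quantity $R_h(s,a)+\phi(s,a)^\top w_h$ equals $Q_a(\pi_a)$. Its average under $\pi'$ is at most $V_h(s)$. By (4), its average under $\pi$ is at least $V_h(s)-G\eta$. Lemma C.4 therefore gives

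$$
\mathcal L(\omega',\pi',w)-\mathcal L(\omega,\pi,w)-\sum_{h<H}\Big[\langle P_{\omega_h'}-P_{\omega_h},V_{h+1}\rangle-\langle w_h,\omega_h'-\omega_h\rangle\Big]\lesssim G\eta.
$$

Since $\|V_{h+1}\|_\infty\le2HGC_P$, Lemma C.1(b) shows that each bracket differs from $\langle u_h,\omega_h'-\omega_h\rangle$ by $\lesssim G\eta$. Next,

$$
\mathcal L(\omega,\pi,w)-\mathcal L(\omega,\pi,w')=\sum_{h<H}\big\langle w_h-w_h',\overline\phi_h^{\,\omega,\pi}-\omega_h\big\rangle.
$$

Lemma C.1(b) also gives $\|\overline\phi_h^{\,\omega,\pi}-\omega_h-v_h\|_2\lesssim\eta$. Adding the two estimates proves the lemma. $\square$

### C.4 Analysis of Sample Complexity: Proof of Theorem 4.1

**Regret of the Updates.** Each $\Omega_h$ has diameter at most $2b$ in the norm $\|\cdot\|_{\Gamma_h^{-1}}$, and $\mathcal W$ has diameter $\lesssim G$. Since $\|x_{h,j}\|_{\Gamma_h^{-1}}\le1$ and $\Gamma_h\preceq(J+1)I$, we have $\|\widehat u_h\|_{\Gamma_h}\lesssim G$. Also, $\|\widehat v_h\|_2\le bJ+1$.

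Apply Lemma D.3 to the updates (5), and Lemma D.2 to the martingale differences $\widehat u^k-u^k$ and $\widehat v^k-v^k$. With probability at least $1-\delta$, for all $\omega'\in\Omega$ and $w'\in\mathcal W$,

$$
\frac1K\sum_k\langle u^k,\omega'-\omega^k\rangle\lesssim G\eta,\qquad \frac1K\sum_k\langle v^k,w^k-w'\rangle\lesssim G\eta. \tag{11}
$$

The first bound concerns the first pass. The second holds in each pass.

**First Pass.** Write $\pi^k=\pi^{\omega^k,w^k}$. Average Lemma C.5 over $k$ with $(\omega',\pi')=(\widetilde\omega,\pi^\star)$. By (11) and Lemma C.3,

$$
F(\mu^{\pi^\star})-\frac1K\sum_k\mathcal L(\omega^k,\pi^k,w')\lesssim G\eta\qquad\text{for all }w'\in\mathcal W.
$$

The average of the distributions $\mu_h^{\omega^k,\pi^k}$ has state marginal $d_h^{\overline\omega}$. It therefore equals $\mu_h^{\overline\omega,\pi^\circ}$ for some Markov policy $\pi^\circ$, which the algorithm need not compute. By concavity,

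$$
F(\mu^{\pi^\star})-\mathcal L(\overline\omega,\pi^\circ,w')\lesssim G\eta\qquad\text{for all }w'\in\mathcal W. \tag{12}
$$

**Second Pass.** Average Lemma C.5 with $\omega=\omega'=\overline\omega$ and $\pi'=\pi^\circ$. The term involving $u$ vanishes. By (11) and (12),

$$
F(\mu^{\pi^\star})-\frac1K\sum_k\mathcal L(\overline\omega,\pi^{\overline\omega,w^k},w')\lesssim G\eta\qquad\text{for all }w'\in\mathcal W.
$$

For fixed $\overline\omega$ and $w'$, the Lagrangian is concave in the policy. Hence, the same bound holds with $\mathcal L(\overline\omega,\widehat\pi,w')$ in place of the average.

**Putting Everything Together.** Minimizing over $w'$ and applying Lemma C.3 gives $F(\mu^{\pi^\star})-F(\mu^{\widehat\pi})\lesssim G\eta$. Choose $\eta$ to be $\epsilon/G$ divided by a sufficiently large polynomial in $d_\phi$, $d_\psi$, $H$, $C_P$ and $\log(2G/(\epsilon\delta))$. The gap is then at most $\epsilon$, and $b\eta\le1$.

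The covers and the two passes use $\lesssim\eta^{-2}$ trajectories. Density estimation uses at most $2HJn$, with $n$ given by (10). The total failure probability is at most $3\delta$, and rescaling $\delta$ proves the theorem. $\square$

## D Technical Tools

**Lemma D.1 (Jin et al., 2020, Theorem 3.1).** Consider a $d$-dimensional linear MDP with $\|\phi\|_2\le1$ and linear rewards in $[0,1]$. Suppose its transition measures and reward vectors have norm at most $\sqrt d$. For any sequence of initial states, with probability at least $1-\delta$, LSVI-UCB has regret $O(\sqrt{d^3H^4K}\log(2dHK/\delta))$ over $K$ episodes. It runs in polynomial time and evaluates $\phi$ only at visited states.

**Lemma D.2 (Pinelis, 1994, Theorem 3.5).** Let $X_1,\dots,X_K$ be martingale differences in a Euclidean space with $\|X_k\|\le R$. With probability at least $1-\delta$, $\|\sum_kX_k\|\le R\sqrt{2K\log(2/\delta)}$.

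**Lemma D.3 (Zinkevich, 2003).** Consider a closed convex set of diameter $D$ in a Euclidean space. Projected online gradient descent with step size $\alpha$ has regret at most $D^2/(2\alpha)+\alpha KR^2/2$ against any $K$ linear losses whose gradients have norm at most $R$.

**Lemma D.4 (Haussler, 1992).** Consider a class of $[0,R]$-valued functions with pseudo-dimension at most $k$, where $k\ge1$. With probability at least $1-\delta$, the empirical mean of every member over $n$ independent samples is within $O\big(R\sqrt{(k\log(2n)+\log(1/\delta))/n}\big)$ of its expectation.

**Lemma D.5 (Awerbuch and Kleinberg, 2008).** Let $\mathcal Z$ be a compact set that spans $\mathbb R^d$. It contains a basis, called a barycentric spanner, in which every element of $\mathcal Z$ has coefficients in $[-1,1]$. A basis with coefficients in $[-2,2]$ can be found in polynomial time using $O(d^2\log(2d))$ linear optimizations over $\mathcal Z$.
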